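\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\title{Improving Bandits with Complementary Arms:\\ Under Noise, Each Helper Halves the Exponent Saved by Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the improving multi-armed bandits problem, each of $k$ arms pays an unknown nondecreasing concave function of its own pull count. Randomization lowers the optimal competitive ratio from $\Theta(k)$ to $\Theta(\sqrt k)$, and multiplicative noise changes only the constant (Blum and Ravichandran, ALT 2025; Li, 2026). We show that this square-root law is the first level of a hierarchy. Let each reward be a nondecreasing concave function of the arm's own count and the counts of at most $r$ unknown \emph{helper} arms. For fixed $r$, fixed noise level $\varepsilon\in(0,1/2]$ and horizons above a polynomial in $k$, the optimal ratio against the best sequence of pulls is
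\[
\Theta\big(k^{1-2^{-(r+1)}}\big),
\]
that is, $k^{1/2},k^{3/4},k^{7/8},\dots$, with no logarithmic gap. With $\log_2\log_2k$ helpers it is $\Theta(k)$, so randomization saves only a constant factor. For every fixed $r$ we also determine the dependence on the noise level up to polylogarithmic factors: the ratio is $\widetilde\Theta\big(\sqrt{k(1+\varepsilon k)^{1-2^{-r}}}\big)$, with a transition at $\varepsilon\approx1/k$. The loss is caused by noise. When $\varepsilon\le c/(k\ln k)^2$, the ratio is $\Theta(\sqrt k)$ for any number of helpers. None of our algorithms reads the scale of the rewards or the identity of the helpers.
\end{abstract}

\section{Introduction}

The \emph{improving multi-armed bandits} problem of Heidari, Kearns and Roth~\cite{HKR16} and Patil et al.~\cite{Pat23} asks how to divide $T$ units of effort among $k$ options that get better with practice. Its central finding is that randomization is worth a square root. Deterministic algorithms have competitive ratio $\Omega(k)$~\cite{Pat23}, whereas Blum and Ravichandran~\cite{BR25} placed the randomized ratio between $\Omega(\sqrt k)$ and $O(\sqrt k\log k)$. Li~\cite{Li26} closed this gap with a probe-and-commit algorithm, which remains $O(\sqrt k)$-competitive when every observation is distorted by a factor $1\pm\varepsilon$. In that work noise costs more than a constant only when one adapts at once to the scale and to the curvature exponent of~\cite{BGRS26}, and the cost is then $\Theta(\sqrt{\log k/\log\log k})$.

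These results assume that effort spent on one arm does nothing for another. The motivating applications, research investment and model training, are rarely like that. One technology stalls until a second has matured, and a model stops improving on a task until it has been trained on a prerequisite. We therefore keep monotonicity and concavity, but let each reward depend on the whole vector of pull counts. Does the square-root law survive? Under noise it does not, and we determine what replaces it.

\paragraph{Our results.} Call $j$ a \emph{helper} of $i\ne j$ if the reward of $i$ depends on the count of $j$. Suppose each arm has at most $r$ helpers, and put
\begin{equation}\label{eq:Gamma}
K=\max\{1,\varepsilon k\},\qquad \Gamma_r=\sqrt{k\,K^{1-2^{-r}}}.
\end{equation}
\begin{enumerate}[leftmargin=*]
\item \textbf{Noise has a polynomial price (Section~\ref{sec:lower}).} Every algorithm has ratio at least $\Gamma_r/182$ (Theorem~\ref{thm:lower}). At fixed noise, one helper forces ratio $\Omega(k^{3/4})$, and $\log_2\log_2k$ helpers force $\Omega(k)$.
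\item \textbf{At fixed noise the hierarchy is exact (Section~\ref{sec:fixed}).} An algorithm reading only $k$, $T$ and $r$ has ratio $O_r(k^{1-2^{-(r+1)}})$ for all $\varepsilon\le\frac12$ (Theorem~\ref{thm:fixed}). Up to logarithms, it suffices that the best reward can be reached by training $r+1$ arms, however dense the dependencies are (Proposition~\ref{prop:plan}).
\item \textbf{The lower bound is tight at every noise level (Section~\ref{sec:all}).} For fixed $r$, a second algorithm has ratio $\Gamma_r\,\mathrm{polylog}(k)$ (Theorem~\ref{thm:all}). At sufficiently small inverse-polynomial noise, ratio $O(\sqrt k)$ is attainable with no bound on $r$ (Theorem~\ref{thm:dense}).
\end{enumerate}

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
helpers per arm & $\varepsilon\le c/(k\ln k)^2$ & $1/k\le\varepsilon\le\frac12$ & fixed $\varepsilon>0$\\
\midrule
$0$ (\cite{BR25,Li26}) & $\Theta(\sqrt k)$ & $\Theta(\sqrt k)$ & $\Theta(\sqrt k)$\\
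$1$ & $\Theta(\sqrt k)$ & $\widetilde\Theta(k^{3/4}\varepsilon^{1/4})$ & $\Theta(k^{3/4})$\\
fixed $r$ & $\Theta(\sqrt k)$ & $\widetilde\Theta(\Gamma_r)$ & $\Theta(k^{1-2^{-(r+1)}})$\\
$r\ge\log_2\log_2k$ & $\Theta(\sqrt k)$ & $\Omega(k\sqrt\varepsilon)$ & $\Theta(k)$\\
\bottomrule
\end{tabular}
\caption{Optimal randomized ratios for horizons above a polynomial in $k$.}
\end{table}

\paragraph{Why does each helper halve the exponent?} Normalize the budget and the best reward to $1$, and suppose the best arm stalls at level $c$ for want of an unknown helper. Under constant noise, a candidate must receive effort of order $c$ before its effect can be seen. Only $1/c$ candidates can be tried, so the helper is found with probability $1/(kc)$. The adversary can therefore let the next stall occur at level $c'=kc^2$ without raising the expected reward. The quantity $kc$ is squared at each stall, and $r+1$ squarings must take it to $k$.

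The upper bounds must rule out everything else that a concave function can do. Several helpers may be needed at once, other arms may share them, and a helper that has been trained too far may never show its effect again. Our main tool is a staircase (Lemma~\ref{lem:stair}), a monotone path on which \emph{every} member of a complementary group produces a visible gain. The algorithms guess such a path at random.

\paragraph{Organization.} Section~\ref{sec:model} gives the model. Section~\ref{sec:lower} proves the lower bound, and Sections~\ref{sec:fixed} and~\ref{sec:all} the upper bounds. Section~\ref{sec:discussion} discusses related models and what remains open.

\section{Model and conventions}\label{sec:model}

There are $k\ge2$ arms. Arm $i$ has an unknown function $f_i:\R_{\ge0}^k\to\R_{\ge0}$ that is continuous, concave and nondecreasing in each coordinate. The \emph{state} $x$ is the vector of pull counts, initially $0$. Pulling $i$ replaces $x$ by $x+e_i$ and then earns $f_i(x)$. As in the noise model of~\cite{BR25,Li26}, the algorithm sees only
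\[
\hat f_i(x)\in[(1-\varepsilon)f_i(x),\,(1+\varepsilon)f_i(x)],\qquad 0\le\varepsilon\le\tfrac12 .
\]
The functions and the table $\hat f$ are fixed before the run.

Let $\ALG_T$ be the reward of the algorithm's $T$ pulls and $\OPT_T$ that of the best sequence of $T$ pulls. The competitive ratio is the supremum of $\OPT_T/\E[\ALG_T]$ over instances and noise tables. Crediting $\hat f$ in place of $f$ changes every ratio by a factor of at most $3$.

\paragraph{Helpers.} An instance has \emph{at most $r$ helpers per arm} if each $f_i$ depends only on the coordinates in an unknown set $N_i\ni i$ with $|N_i|\le r+1$. We write $\rho_r(k,T,\varepsilon)$ for the best ratio of a randomized algorithm on this class. The case $r=0$ is the usual problem, with curves interpolated linearly. The case $r=k-1$ imposes no restriction. Our hard instances have $f_i(0)=0$, and our algorithms do not require it.

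\paragraph{Notation.} We write $\one_A$ for the indicator vector of $A$. The \emph{level} of a state is $F(x)=\max_if_i(x)$. Fix an arm $\ast$ and a point $x^\ast$ with $\|x^\ast\|_1\le T$ and
\[
M=f_\ast(x^\ast)=\max_{\|x\|_1\le T}F(x).
\]
We assume $M>0$. Clearly $\OPT_T\le TM$, and all our upper bounds are proved against $TM$. The symbols $c,C$ denote positive absolute constants, and $c_r,C_r$ denote positive constants depending only on $r$. They may change from line to line and are not optimized.

\begin{lemma}[basic facts]\label{lem:basic}
Let $f\ge0$ be concave and nondecreasing, and let $x,y\ge0$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If $x\le\gamma y$ with $\gamma\ge1$, then $f(x)\le\gamma f(y)$. The same holds for $F$.
\item $f(x+\lambda y)-f(x)\ge\lambda\,(f(x+y)-f(x))$ for $\lambda\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (2) is concavity. Applied at the origin it gives $f(y)\ge f(x/\gamma)\ge f(x)/\gamma$, which is (1). This inequality passes to maxima.
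\end{proof}

\paragraph{Prior results used.} The proofs are self-contained apart from Hoeffding's inequality for sampling without replacement~\cite{Hoe63}: the number of marked items in a uniform sample of size $\nu$ falls below its mean by $\delta\nu$ or more with probability at most $e^{-2\delta^2\nu}$.

\section{Noise has a polynomial price}\label{sec:lower}

The construction starts from the truncated decoys of~\cite{BR25} and borrows from~\cite{Li26} the idea of hiding growth inside the noise band. The new element is a chain of gates, each of which conceals all later ones.

\begin{theorem}[lower bound]\label{thm:lower}
For all $k\ge2$, $r\ge0$, $\varepsilon\in[0,\frac12]$ and $T\ge\max\{1,4r\}$, we have $\rho_r(k,T,\varepsilon)\ge\Gamma_r/182$.
\end{theorem}
\begin{proof}
If $\varepsilon k<1$ then $\Gamma_r=\Gamma_0$, so we may assume that $r=0$ or $K=\varepsilon k$.

\emph{Construction.} Put
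\[
c_j=2^{j+2}K^{2^{j-1-r}-1}\quad(1\le j\le r+1),\qquad c_0=\sqrt{c_1/k}=\sqrt8/\Gamma_r .
\]
Then $c_0\le c_1\le\dots\le c_{r+1}$ and $c_{r+1}\ge1$. Draw $U_0,\dots,U_r$ independently and uniformly from $[k]$, with repetitions allowed. Writing $z=x/T$, let
\[
f_i(x)=\min\{z_i,c_0\}\quad(i\ne U_0),\qquad
f_{U_0}(x)=\min\{z_{U_0},\ c_1+2z_{U_1},\ \dots,\ c_r+2^rz_{U_r}\}.
\]
These functions are concave and nondecreasing, with at most $r$ helpers each. Set $\theta_0=c_0$ and $\theta_j=\varepsilon2^{-j}c_j$ for $1\le j\le r$. Say that gate $j$ is \emph{open} when $z_{U_j}>\theta_j$. For $j\ge1$ let $\phi_j=c_j+2^jz_{U_j}$ if gate $j$ is open, and $\phi_j=c_j$ otherwise. Arm $U_0$ reports $\min\{z_{U_0},\phi_1,\dots,\phi_r\}$, which lies in $[f_{U_0}/(1+\varepsilon),f_{U_0}]$ and is therefore admissible. The other arms report exactly.

Pulling each $U_j$, $j\ge1$, exactly $\lceil2^{-j}T/4\rceil$ times takes at most $T/4+r\le T/2$ steps. Afterwards the $t$-th further pull of $U_0$ earns at least $\min\{t/T,1/4\}$. Hence $\OPT_T\ge\int_0^{T/2}\min\{t/T,1/4\}\,dt=3T/32$.

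\emph{One gate at a time.} Fix the algorithm's seed. Let $E_j$ be the event that gates $0,\dots,j$ are all open at time $T$, and let $E_{-1}$ be the sure event. We claim that
\begin{equation}\label{eq:gate}
\Pr(E_j)\le\frac{\Pr(E_{j-1})}{k\theta_j}\qquad(0\le j\le r).
\end{equation}
Consider an auxiliary run in which arm $U_0$ reports $\min\{z_{U_0},\phi_1,\dots,\phi_{j-1},c_j\}$. This run depends only on $U_0,\dots,U_{j-1}$. In particular, for $j=0$ all arms look alike and it depends on none of them.

While some gate $l\le j$ is closed, the term of that gate is at most $c_j$, and each $\phi_{l'}$ with $l'\ge j$ is at least $c_j$. So the real and auxiliary reports agree. The two runs therefore make the same pulls up to and including the one that opens the last of gates $0,\dots,j$. It follows that each of $E_{j-1}$ and $E_j$ holds in one run exactly when it holds in the other. In the auxiliary run, $U_0,\dots,U_{j-1}$ determine both $E_{j-1}$ and the final set $\{i:z_i>\theta_j\}$. This set has at most $1/\theta_j$ elements, and $U_j$ is independent and uniform. This proves~\eqref{eq:gate}.

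\emph{Rewards.} If $E_j$ fails, every pull earns at most $(1+\varepsilon)c_j\le2c_j$. In any case it earns at most $1\le c_{r+1}$. The parameters satisfy $c_1/(k\theta_0)=c_0$ and $c_{j+1}/(k\theta_j)=c_j/2$ for $1\le j\le r$. Thus~\eqref{eq:gate} gives $c_j\Pr(E_{j-1})\le2^{1-j}c_0$ for $j\ge1$, and
\[
\frac{\E[\ALG_T]}T\le2c_0+2\sum_{j=1}^{r+1}c_j\Pr(E_{j-1})\le6c_0 .
\]
After averaging over the seed, some choice of $U_0,\dots,U_r$ forces ratio at least $(3/32)/(6c_0)\ge\Gamma_r/182$.
\end{proof}

\begin{corollary}[randomization stops helping]\label{cor:linear}
If $r\ge\log_2\log_2k$ and $T\ge4k$, then $k\sqrt\varepsilon/258\le\rho_r(k,T,\varepsilon)\le48k$. The upper bound is attained by a deterministic algorithm.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $r'=\lceil\log_2\log_2k\rceil$ helpers, for which $K^{2^{-r'}}\le2$. For the upper bound, pull every arm $\lfloor T/(4k)\rfloor$ times. Then $f_\ast\ge M/(8k)$ by Lemma~\ref{lem:basic}(1). Pull every arm once more and commit to the largest observation. At least $T/2$ pulls remain, and each earns at least $M/(24k)$.
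\end{proof}

\section{At fixed noise the hierarchy is exact}\label{sec:fixed}

Write $n=r+1$. We assume $T\ge C_rk^3$ for a large enough $C_r$. We also assume $\varepsilon\ge1/k$, since raising $\varepsilon$ to $1/k$ enlarges the class of noise tables and leaves $\Gamma_r$ unchanged.

\subsection{List-and-commit}

The algorithms for bounded $r$ share one outer loop. A \emph{reading} pulls every arm once and records the observations. All other pulls before the commitment are \emph{training} pulls.

\begin{algorithm}[h]
\caption{List-and-commit, with $T_0=\lfloor T/(8k)\rfloor$ and $D=\lfloor T/(48n^4)\rfloor$.}\label{alg:outer}
\begin{algorithmic}[1]
\State Pull every arm $T_0$ times and set $\cL=\emptyset$.
\State Run $n$ \emph{rounds}. A round uses at most $5n^3D$ training pulls and $2k+1$ readings, and appends at most $n$ arms to $\cL$. After each round, pull each new member of $\cL$ another $D$ times.
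\State Take a reading and commit to the arm with the largest observation.
\end{algorithmic}
\end{algorithm}

There are at most $T/4$ training pulls and at most $4nk\le\varepsilon T_0$ readings, so the commitment lasts at least $T/2$ steps. In the analysis of Algorithm~\ref{alg:outer}, \emph{$x$ counts training pulls only}. The true state lies between $x$ and $(1+\varepsilon)x$. By Lemma~\ref{lem:basic}(1), a reading returns values
\begin{equation}\label{eq:reading}
(1-\varepsilon)f_i(x)\le\tilde f_i\le(1+\varepsilon)^2f_i(x),
\end{equation}
and their maximum estimates $F(x)$ within the same factors. Put $\omega=(1+\varepsilon)^2/(1-\varepsilon)$. Then $\omega\le1+7\varepsilon$ and $\omega^2\le1+39\varepsilon$.

A \emph{test} of arm $j$ is a block of pulls of $j$ between two readings. It is \emph{visible for} $f\in\{f_1,\dots,f_k,F\}$ if the second estimate of $f$ exceeds $\omega$ times the first. A test that leaves $f(x)$ unchanged is not visible. A test that multiplies a positive $f(x)$ by at least $1+40\varepsilon$ is visible.

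The \emph{hidden set} is $H=N_\ast\setminus\cL$. Listed arms have at least $D$ pulls and $x^\ast\le T\one$. With $M_0=MD/(2T)$, Lemma~\ref{lem:basic}(1) therefore gives
\begin{equation}\label{eq:hidden}
f_\ast(x+d\one_H)\ge Md/T\ge wM_0\qquad\text{whenever } wD/2\le d\le D .
\end{equation}
In particular $F(x)\ge M_0$ when $H=\emptyset$. A round should either raise the level or shrink $H$.

\begin{lemma}[progress per round]\label{lem:potential}
Let $w(\cdot)$ be a positive function on the subsets of $N_\ast$, nonincreasing under inclusion, with $w(\emptyset)=1$. Let $0<\zeta\le1$. Suppose that after every history with $H\ne\emptyset$, the next round leads to a state $x'$ and hidden set $H'$ with
\begin{equation}\label{eq:progress}
\E\max\big\{F(x')/M_0,\ w(H')\one\{H'\ne H\}\big\}\ge\zeta\,w(H).
\end{equation}
Then Algorithm~\ref{alg:outer} has ratio at most $C_r\,\zeta^{-n}/w(N_\ast)$.
\end{lemma}
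\begin{proof}
After $l$ rounds let $P_l=\max\{F(x)/M_0,\ w(H)\one\{|H|\le n-l\}\}$. If the first term attains the maximum, as it does when $H=\emptyset$, then $P_{l+1}\ge P_l$. Otherwise~\eqref{eq:progress} gives $\E[P_{l+1}\mid\text{history}]\ge\zeta P_l$. Now $P_0\ge w(N_\ast)$ and $P_n=F(x)/M_0$, so the expected final level is at least $\zeta^nw(N_\ast)M_0$. The commitment earns at least $TF(x)/(2\omega)$, and $M_0\ge c_rM$.
\end{proof}

\subsection{Staircases}

For a power of two $t\le D$, let $t_0$ be the largest power of two not exceeding $\min\{t,\varepsilon T_0\}$. Define the grid $\cG(t)=\{0,t_0,2t_0,4t_0,\dots,t\}$. Since $t/t_0\le k^2$, it has at most $G:=4\log_2k$ elements.

\begin{lemma}[staircase]\label{lem:stair}
Let $|A|\le n$. Let $g:\cG(t)^A\to(0,\infty)$ be nondecreasing, and suppose that moving one coordinate to the next grid value at most doubles $g$. If $g(t\one_A)>2^{7n^2}g(0)$, then there are distinct $j_1,\dots,j_m\in A$, with $m\ge1$, and grid values $z_1=0,z_2,\dots,z_m$ such that the points
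\[
y_l=\sum_{a\le l}t\,e_{j_a}+\sum_{a>l}z_a\,e_{j_a}\qquad(0\le l\le m)
\]
satisfy $g(y_l)\ge64\,g(y_{l-1})$ for $1\le l\le m$.
\end{lemma}
\begin{proof}
Choose $J=\{j_1,\dots,j_m\}\subseteq A$ maximizing $g(t\one_J)2^{-7n|J|}$. By hypothesis $J\ne\emptyset$. By maximality, setting any one coordinate of $y_m=t\one_J$ to zero divides $g$ by at least $2^{7n}$.

We build the path backwards and maintain $g(y_l)\ge2^{-7(m-l)}g(y_m)$. For $l\ge1$, setting coordinate $j_l$ of $y_l$ to zero leaves a value of at most $2^{-7n}g(y_m)\le g(y_l)/128$. So there is a largest grid value $z_l$ of that coordinate at which $g$ is at most $g(y_l)/64$. This defines $y_{l-1}$, and the doubling property gives $g(y_{l-1})>g(y_l)/128$. At the end lower $z_1$ to $0$, which can only decrease $g(y_0)$.
\end{proof}

We call $z_l$ the \emph{head start} of $j_l$. Once the head starts are in place, completing $j_1,\dots,j_m$ in this order exposes all of them.

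\subsection{Listing the last jumps}

Here the algorithm sets $\varepsilon=\frac12$, which covers every smaller noise level. Let $w_h=k^{2^{-h}-1}$ and $w(H)=w_{|H|}$.

\begin{algorithm}[h]
\caption{The jump round.}\label{alg:jump}
\begin{algorithmic}[1]
\State Draw $h\in[n]$ uniformly. Put $w=w_h$ and let $t$ be the largest power of two not exceeding $wD$.
\State Make each arm outside $\cL$ \emph{active} independently with probability $q=1/(2kw)\le\frac12$. If more than $2n/w$ arms are active, end the round.
\State Each active arm $j$ independently draws a uniform rank in $[n]$ and a head start $z_j$. The head start is $0$, or $t$, or uniform in $\cG(t)$, each with probability $\frac13$. Pull $j$ exactly $z_j$ times.
\State In order of rank (ties by index), test each active arm $j$ with a block of $t-z_j$ pulls.
\State Append to $\cL$ the last $n$ arms whose tests were visible for $F$, or all of them if there are fewer.
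\end{algorithmic}
\end{algorithm}

\begin{theorem}[fixed noise]\label{thm:fixed}
For $T\ge C_rk^3$, list-and-commit with jump rounds has ratio at most $C_rk^{1-2^{-(r+1)}}$ at every noise level $\varepsilon\le\frac12$. Consequently
\[
\frac{\sqrt\varepsilon}{182}\,k^{1-2^{-(r+1)}}\le\rho_r(k,T,\varepsilon)\le C_r\,k^{1-2^{-(r+1)}} .
\]
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. A round uses at most $2nD$ training pulls, so it remains to prove~\eqref{eq:progress} with $\zeta=c_r$.

Let $A_0$ be the set of active arms outside $H$. By Markov's inequality, with probability at least $1/(2n)$ we have $h=|H|$ and $|A_0|\le1/w$. Condition on this $h$ and on any such $A_0$. The round then does not end early, whichever hidden arms are active. For $z\in\cG(t)^H$ let
\[
g(z)=F(x+t\one_{A_0}+z).
\]
Since $x\ge T_0\one$ and $t_0\le T_0$, Lemma~\ref{lem:basic}(1) shows that $g$ is positive and has the doubling property. By~\eqref{eq:hidden}, $g(t\one_H)\ge wM_0$. If $g(t\one_H)\le2^{7n^2}g(0)$, then $F(x')\ge g(0)\ge c_rwM_0$ and we are done.

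\emph{Guessing the staircase.} Otherwise take the staircase of Lemma~\ref{lem:stair}. For $1\le l\le m$, let $i_l$ be an arm attaining the maximum that defines $g(y_l)$. Consider the event that
\begin{itemize}[leftmargin=*]
\item the active hidden arms are exactly $j_1,\dots,j_m$, and $j_l$ has rank $l$ and head start $z_l$;
\item each of the at most $n^2$ arms of $A_0\cap(N_{i_1}\cup\dots\cup N_{i_m})$ has head start $t$.
\end{itemize}
Because $z_1=0$, this event has probability at least $c_rq^mG^{-(m-1)}$.

On this event the level before the test of $j_1$ is at most $g(y_0)$. After the test of $j_l$ it is \emph{exactly} $g(y_l)$, and it stays there until the test of $j_{l+1}$, or until the end of step~4 if $l=m$. Indeed, it is at most $g(y_l)$ by monotonicity, and arm $i_l$ attains this value because its coordinates in $A_0$ are already complete. As $64\ge1+40\varepsilon$, the tests of $j_1,\dots,j_m$ are the last $m$ visible ones. All these arms are listed.

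\emph{Accounting.} Let $b=kw=k^{2^{-h}}$. Then $q=1/(2b)$ and $w_{h-m}=b^{2^m-1}w\ge b^{2m-1}w$. The left side of~\eqref{eq:progress} is therefore at least
\[
c_rq^mG^{-(m-1)}w_{h-m}\ge c_r(b/G)^{m-1}w\ge c_rw,
\]
since $b\ge2^{-n}\ln k\ge2^{-n}G/6$.
\end{proof}

The theorem has no logarithm because head starts must be guessed only when $m\ge2$, and then the squaring of $b$ leaves polynomial slack. At a polylogarithmic cost, the bound on the number of helpers can be dropped.

\begin{proposition}[sparse plans]\label{prop:plan}
Let the $f_i$ have any number of helpers, and suppose only that $x^\ast$ can be chosen with at most $n=r+1$ nonzero coordinates. For $T\ge C_rk^3$ and all $\varepsilon\le\frac12$, ratio $C_r(\log_2k)^{C_r}k^{1-2^{-n}}$ is attainable.
\end{proposition}
\begin{proof}
Let $N_\ast$ now denote the support of $x^\ast$. Inequality~\eqref{eq:hidden} and Lemma~\ref{lem:potential} still hold. Modify the jump round as follows. Each active arm also draws a uniform \emph{window} in $[L_0]$, where $L_0=\lceil2G^n\log_2(16k)\rceil+1$. Tests are ordered by window and then by rank. Mark a test if the estimate of $F$ grows by a factor greater than $2\omega=9$, and list $n$ marked arms chosen uniformly (all of them if there are fewer). The level stays in $[M/(16k),M]$ and doubles at each marked test, so there are at most $\log_2(16k)$ marks.

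Condition on $h$ and $A_0$ as before, and also on the draws of the arms of $A_0$. Let $\xi_v$ be the vector of pulls that $A_0$ has received in this round by the end of window $v$, with $\xi_0$ the head starts. Put $g_v(z)=F(x+\xi_v+z)\in[M/(16k),M]$. For each $z$, at most $2\log_2(16k)$ windows have $g_v(z)>\frac32g_{v-1}(z)$. So some window $v$ has $g_v\le\frac32g_{v-1}$ on all of $\cG(t)^H$.

If Lemma~\ref{lem:stair} does not apply to $g_{v-1}$, then $F(x')\ge c_rwM_0$ as before. Otherwise, with probability at least $c_rq^m(GL_0)^{-n}$, the active hidden arms are exactly those of its staircase, with window $v$ and the correct ranks and head starts. Each of their tests then multiplies the level by at least $64\cdot\frac23>2\omega^2$ and is marked. All of them are listed with probability at least $(\log_2(16k))^{-n}$. Since $q^mw_{h-m}\ge2^{-n}w$, inequality~\eqref{eq:progress} holds with $\zeta=c_r(\log_2k)^{-C_r}$.
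\end{proof}

\section{The lower bound is tight at every noise level}\label{sec:all}

\subsection{Shallow tests}

When $\varepsilon$ is small, a candidate helper can be tested with a small fraction of the effort needed to exploit it. We test many candidates in this way, and train fully only those that are visible for one of a smaller set of \emph{watched} arms. A jump of the level may now occur long after the test that made it possible, so we need a different rule for listing arms. Put
\[
p=\log_2k,\qquad Q=1+1/p,\qquad \lambda=2^{7n^2+1}\varepsilon p ,
\]
and assume for now that $\lambda\le1$. Then $Q\le2$ and $(Q\omega)^p\le6$. Let $\bar K=\lambda k\in[1,k]$ and $u_h=\bar K^{2^{-h}-1}$. With $h=|H\setminus\{\ast\}|$, define
\[
w(H)=u_h\ \text{ if }\ast\notin H,\qquad w(H)=\sqrt{u_h/k}\ \text{ if }\ast\in H .
\]
This function takes values in $[1/k,1]$, is nonincreasing under inclusion, and has $w(\emptyset)=1$.

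\begin{algorithm}[h]
\caption{The shallow round.}\label{alg:shallow}
\begin{algorithmic}[1]
\State Draw $w$ uniformly from the $2n$ numbers $u_h$, $\sqrt{u_h/k}$ ($0\le h\le r$). Put $d=\lfloor wD\rfloor$ and let $t$ be the largest power of two not exceeding $\lambda d$.
\State Independently, each arm outside $\cL$ is \emph{watched} with probability $q_1=1/(4kw)$, a \emph{candidate} with probability $q_2=\frac14\min\{1,1/(\bar Kw)\}$, and \emph{idle} otherwise. Let $A$ consist of the watched arms and the candidates, and let $S$ consist of the watched arms and $\cL$. If $\lambda|A|+|S|>5n^2/w$, end the round.
\State Each $j\in A$ draws an independent uniform \emph{label}: a stage in $\{0,\dots,n\}$, a rank in $[n]$ and a head start $z_j\in\cG(t)$. Set $B_i=\emptyset$ for $i\in S$.
\State For $\sigma=1,\dots,n$, process the arms of stage $\sigma$. First give them their head starts. Next test them in order of rank, each with $t-z_j$ pulls, and add $j$ to $B_i$ for every $i\in S$ such that the test is visible for $f_i$. Finally give $d-t$ further pulls to those that lie in some $B_i$.
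\State Take a reading, draw $i\in S$ with probability proportional to $\tilde f_i^{\,p}$, and append $\{i\}\cup B_i$ to $\cL$. Skip the draw if the total weight is zero.
\end{algorithmic}
\end{algorithm}

A test of $j\notin N_i$ is never visible for $f_i$, so $\{i\}\cup B_i\subseteq N_i$. The round thus lists at most $n$ arms and uses at most $t|A|+nd|S|\le5n^3D$ training pulls. If it starts at $x$, the state during step~4 never exceeds $x+d\one_A$. Write
\[
v_i=f_i(x+d\one_A).
\]
Training all of $A$ to depth $d$ would exceed the budget. The next lemma shows that any single $v_i$ is nevertheless almost attained with reasonable probability, and only through arms that were visible for $f_i$.

\begin{lemma}[a good labelling]\label{lem:label}
Fix $w,A,S$ for which the round does not end early, and let $i\in S$ have $v_i>0$. There is an event $\mathcal E_i$, determined by the labels and of probability at least $\pi:=(n(n+1)G)^{-n}$, on which the value of $f_i$ after step~4 equals $f_i(x+d\one_{B_i})$ and is at least $v_i/Q$.
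\end{lemma}
\begin{proof}
We prescribe the labels of the at most $n$ arms in $A\cap N_i$. Start with $B=\emptyset$ and $\sigma=1$. Put $y=x+d\one_B$, and stop if $f_i(y)\ge v_i/Q$. Otherwise let $A'=(A\cap N_i)\setminus B$ and
\[
g(z)=1+\frac{f_i(y+z)-f_i(y)}{\varepsilon f_i(y)},\qquad z\in\R_{\ge0}^{A'} .
\]
Here $f_i(y)>0$ by Lemma~\ref{lem:basic}(1). The function $g$ is concave and nondecreasing, $g(0)=1$, and
\begin{equation}\label{eq:fg}
f_i(y+z)\le f_i(y)\,g(z).
\end{equation}

We check the hypotheses of Lemma~\ref{lem:stair}. Doubling a coordinate at most doubles $g$, by Lemma~\ref{lem:basic}(1). Moving a coordinate from $0$ to $t_0\le\varepsilon T_0$ multiplies $f_i$ by at most $1+\varepsilon$, so by~\eqref{eq:fg} it adds at most $g(z)$ to $g(z)$. Finally, Lemma~\ref{lem:basic}(2) and $f_i(y+d\one_{A'})=v_i>Qf_i(y)$ give
\[
g(t\one_{A'})>\frac td\cdot\frac{Q-1}\varepsilon\ge\frac{\lambda}{2p\varepsilon}=2^{7n^2}.
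\]
Take the resulting staircase. By~\eqref{eq:fg},
\begin{equation}\label{eq:visible}
f_i(y+y_l)-f_i(y+y_{l-1})\ge63\,\varepsilon f_i(y)\,g(y_{l-1})\ge63\,\varepsilon f_i(y+y_{l-1}).
\end{equation}
Give $j_l$ stage $\sigma$, rank $l$ and head start $z_l$. Add $j_1,\dots,j_m$ to $B$, increase $\sigma$ by one, and repeat. The procedure stops after at most $n$ stages. Give the remaining arms of $A\cap N_i$ stage $0$, so that they are not trained.

Let $\mathcal E_i$ be the event that the labels are as prescribed. Arms outside $N_i$ do not affect $f_i$. By induction on $\sigma$, the coordinates in $N_i$ follow the constructed path: each prescribed test is visible for $f_i$ by~\eqref{eq:visible}, so the tested arm enters $B_i$ and is trained to depth $d$. Thus $B_i=B$ at the end.
\end{proof}

\begin{theorem}[all noise levels]\label{thm:all}
For all $k\ge2$, $r\ge0$, $\varepsilon\in[0,\frac12]$ and $T\ge C_rk^3$,
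\[
\frac{\Gamma_r}{182}\le\rho_r(k,T,\varepsilon)\le C_r(\log_2k)^{(r+1)^2+1}\,\Gamma_r .
\]
The algorithm reads only $k$, $T$, $r$ and $\varepsilon$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. If $\lambda>1$, then $k^{1-2^{-n}}\le\Gamma_r/\sqrt\varepsilon\le C_r\sqrt p\,\Gamma_r$, and Theorem~\ref{thm:fixed} suffices. Otherwise use shallow rounds. Since $1/w(N_\ast)\le C_r\sqrt p\,\Gamma_r$ and $\pi\ge c_rp^{-n}$, it is enough to prove~\eqref{eq:progress} with $\zeta=c_r\pi$.

\emph{Conditioning.} With probability at least $1/(2n)$ the round draws $w=w(H)$. The arms outside $H\cup\cL$ contribute at most $3/(4w)$ in expectation to $\lambda|A|+|S|$, hence at most $2/w$ with probability at least $\frac12$. Condition on this $w$ and on any such roles for these arms. The arms of $H\cup\cL$ contribute at most $2n+n^2$, so the round does not end early.

For $J\subseteq H$, \emph{pattern $J$} is the following choice of roles for the hidden arms. Arm $\ast$ is watched if it lies in $J$, the other members of $J$ are candidates, and the members of $H\setminus J$ are idle. Its probability is at least $2^{-n}q_1^aq_2^m$, where $a=\one\{\ast\in J\}$ and $m=|J\setminus\{\ast\}|$. Let $A_J,S_J$ be the resulting sets, and put
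\[
\Lambda(J)=\max_{i\in S_J}f_i(x+d\one_{A_J}),
\]
with an empty maximum equal to $0$. Since $\ast\in S_H$, inequality~\eqref{eq:hidden} gives $\Lambda(H)\ge wM_0$. Fix $J$ maximizing $\Lambda(J)5^{-|J|}$. Then
\begin{equation}\label{eq:essential}
\Lambda(J)\ge5^{-n}wM_0,\qquad \Lambda(J\setminus\{j\})\le\Lambda(J)/5\quad(j\in J).
\end{equation}
If $J=\emptyset$, apply Lemma~\ref{lem:label} to an arm attaining $\Lambda(\emptyset)$. It gives $F(x')\ge5^{-n}wM_0/2$ with probability at least $2^{-n}\pi$, as required. Assume now that $J\ne\emptyset$, and condition on pattern $J$.

\emph{Every high arm reveals all of $J$.} Call $i\in S_J$ \emph{high} if $v_i\ge\Lambda(J)/2$. We claim that $J\subseteq\{i\}\cup B_i$ on $\mathcal E_i$ for every high $i$. If some $j\in J$ were missing, we would have $i\in S_{J\setminus\{j\}}$ and $B_i\subseteq A_{J\setminus\{j\}}$. Then
\[
\Lambda(J)/4\le v_i/Q\le f_i(x+d\one_{B_i})\le\Lambda(J\setminus\{j\}),
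\]
which contradicts~\eqref{eq:essential}. Note that $i$ need not be $\ast$.

\emph{A high arm is drawn.} The arms that are not high contribute at most $k2^{-p}\Lambda(J)^p=\Lambda(J)^p$ to $Z=\sum_{i\in S_J}v_i^p$. So the high arms contribute at least $Z/2$. On $\mathcal E_i$, by~\eqref{eq:reading}, arm $i$ is drawn with probability at least $(Q\omega)^{-p}v_i^p/Z\ge v_i^p/(6Z)$. The events ``$\mathcal E_i$ holds and $i$ is drawn'' are disjoint. Summing over the high arms, all of $J$ is listed with probability at least $\pi/12$.

\emph{Accounting.} It remains to show that
\begin{equation}\label{eq:account}
(4q_1)^a(4q_2)^m\,w(H\setminus J)\ge w .
\end{equation}
Let $h=|H\setminus\{\ast\}|$ and $b=\bar Ku_h\ge1$. Then $u_{h-m}=b^{2^m-1}u_h\ge b^mu_h$.

If $\ast\notin H$, then $a=0$, $4q_2=1/b$ and $w(H\setminus J)\ge b^mw$. If $\ast\in H$, then $\bar Kw=\sqrt{\lambda b}\le\sqrt b$, so $4q_2\ge b^{-1/2}$. In that case $a=0$ gives $w(H\setminus J)\ge b^{m/2}w$, and $a=1$ gives $4q_1w(H\setminus J)\ge b^mu_h/(kw)=b^mw$. Each case yields~\eqref{eq:account}.
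\end{proof}

\subsection{With very small noise, any number of helpers is free}

The constants above deteriorate as $r$ grows. A different algorithm shows that the linear ratio of Corollary~\ref{cor:linear} is due to noise and not to the number of helpers alone.

\begin{theorem}[unrestricted helpers]\label{thm:dense}
If $\varepsilon\le c/(k\ln k)^2$ and $T\ge Ck^{5/2}\ln^2k$, then $\sqrt k/182\le\rho_r(k,T,\varepsilon)\le C\sqrt k$ for every $r$. The algorithm reads only $k$ and $T$.
\end{theorem}

The algorithm samples about $\sqrt k$ arms and raises the sum of their rewards to a constant fraction of its maximum. The proof is in Appendix~\ref{app:dense}.

\section{Unknown horizons, positioning, and open problems}\label{sec:discussion}

\paragraph{Unknown horizons.} The algorithms of Theorems~\ref{thm:fixed}, \ref{thm:all} and~\ref{thm:dense} can be run in phases of doubling length, starting from their minimum horizons. A phase that begins at state $x$ faces the admissible functions $f_i(x+\cdot)$. The last completed phase has length at least $T/4$, so its value of $M$ is at least a quarter of the original, by Lemma~\ref{lem:basic}(1). Not reading $T$ therefore costs a factor of at most $16$.

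\paragraph{Positioning.} The closest results are those of~\cite{BR25,Li26}, which form the case $r=0$. Interactions between arms have been studied for additive regret by Genalti et al.~\cite{Gen26}, through a triggering graph, and by Sato and Ito~\cite{SI25}, through an interaction matrix. In both models an arm depends on the counts through one linear form, so the inputs to an arm can replace one another. Our hard instances use inputs that are all needed. Proposition~\ref{prop:plan} shows that this distinction matters. A graph-triggered reward has the form $\mu_i(\sum_j\mathbf G_{ij}x_j)$ with $\mathbf G_{ij}\in\{0,1\}$ and $\mathbf G_{ii}=1$, and it is maximized at $Te_i$. For nonnegative, nondecreasing concave $\mu_i$, the noisy ratio is thus $\widetilde O(\sqrt k)$ on every unknown graph.

Singer and Vondr\'ak~\cite{SV15} showed that small adversarial errors can make convex optimization require exponentially many queries. The obstacle here is different. Theorem~\ref{thm:lower} holds for arbitrarily large $T$, hence for arbitrarily many observations, and what limits the algorithm is that pulls cannot be undone.

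\paragraph{Open problems.}
\begin{enumerate}[leftmargin=*]
\item For unrestricted helpers we have matching bounds at very small noise and at fixed noise. Is the ratio $\widetilde\Theta(\sqrt k+k\sqrt\varepsilon)$ in between? We prove only the lower bound.
\item Can the logarithms in Theorem~\ref{thm:all} be removed, and can $\Gamma_r$ be attained without reading $\varepsilon$?
\item Theorems~\ref{thm:fixed} and~\ref{thm:all} assume $T\ge C_rk^3$ so that readings are cheap. The ratio at shorter horizons is not determined here.
\end{enumerate}

\appendix
\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}

The lower bound is Theorem~\ref{thm:lower} with $r=0$. For the upper bound we credit each arm with its marginal gains in a random order, as in the Shapley value~\cite{Sha53}, and feed these credits to multiplicative weights~\cite{AHK12}. Running a no-regret learner on observed gains is an idea from~\cite{SG08,Gra17}. The difficulty specific to our setting is that a concave function may gain nothing from any single coordinate. We handle it by reading the random order backwards.

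In this appendix the state counts all pulls. Put
\[
s=\lceil\sqrt k\rceil,\quad L=\lceil2^{11}\ln(4k)\rceil,\quad R=\lceil k\ln k\rceil,\quad h=\lfloor T/(16RkL)\rfloor .
\]
For suitable $c$ and $C$, the hypotheses give $h\ge s$, $h\ge T/(32RkL)$ and $\varepsilon\le2^{-19}/(RkL)$.

\begin{algorithm}[h]
\caption{Shuffle-and-commit.}
\begin{algorithmic}[1]
\State Pull every arm once and draw a uniform $s$-subset $S$ of the arms. A \emph{scan} pulls each arm of $S$ once, in a fixed order, and returns the sum of the observations. Scan once and set $W_j=1$ for all $j\in[k]$.
\For{$R$ sweeps}
\State Let $\nu_j=L\lceil kW_j/\|W\|_1\rceil$. Shuffle uniformly a list with $\nu_j$ copies of each arm $j$.
\State For each entry $j$ in turn, pull $j$ exactly $h$ times and scan. Credit $j$ with the difference between this scan and the previous one.
\State Let $\hat\Delta_j$ be the positive part of the total credit of $j$ in this sweep. Multiply $W_j$ by $1+\beta_j$, where $\beta_j=L\hat\Delta_j/(\nu_j\sum_i\hat\Delta_i)$ and $0/0=0$.
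\EndFor
\State Commit to the arm with the largest observation in the last scan.
\end{algorithmic}
\end{algorithm}

A sweep has $B=\sum_j\nu_j\le2kL$ entries, so at most $k+s+4RkLh\le T/2$ pulls precede the commitment. Let $\Psi(y)$ be the true sum of rewards in a scan begun at state $y$. It is a sum of translates of the $f_i$, hence concave and nondecreasing. Let
\[
V(S)=\max_{\|x\|_1\le T}\sum_{i\in S}f_i(x),\qquad \kappa=2^{-18}.
\]

\begin{lemma}[climbing]\label{lem:climb}
Given $S$, the last scan has true value at least $\kappa V(S)$ with probability at least $\frac12$.
\end{lemma}
\begin{proof}
Assume $V=V(S)>0$. The maximum is attained at $Tu$ for some probability vector $u$. Thus $\Psi(Tu)\ge V$, while every scan of the run has true value at most $V$. Put $\mu=V/(2T)$ and $\theta=2^{-11}kLh\mu$.

Fix a sweep and condition on its past. Let $j_t$ be its $t$-th entry and $X_t$ the count vector of its first $t$ entries. Its scans begin at the states $y_t=y_0+t\one_S+hX_t$, where $y_0$ is the state at which the preceding scan began. The point $y_B$ does not depend on the shuffle. Call the sweep \emph{slow} if $\Psi(y_B)\le V/2$ and $\Psi(y_B)-\Psi(y_0)\le\theta$.

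\emph{Step 1: a slow sweep credits $u$.} Choose a supergradient $g(y)$ of $\Psi$ at each possible $y_t$. These are interior points, so $g(y)$ exists and is nonnegative. In a slow sweep $V\le\Psi(Tu)\le V/2+T\langle g(y),u\rangle$, so $\langle g(y),u\rangle\ge\mu$. Define the probability vector $a_j(y)=u_jg_j(y)/\langle g(y),u\rangle$, and let $\Delta_j\ge0$ be the noiseless credit of $j$. Since
\[
\Psi(y_t)-\Psi(y_{t-1})\ge\Psi(y_t)-\Psi(y_t-he_{j_t})\ge h\,g_{j_t}(y_t),
\]
we have
\[
\sum_j\frac{u_j\Delta_j}{\nu_j}\ge h\mu\sum_{t=\lceil B/2\rceil}^BY_t,\qquad Y_t=\frac{a_{j_t}(y_t)}{\nu_{j_t}}\in[0,1/L].
\]
Given $X_t,\dots,X_B$, the entry $j_t$ equals $j$ with probability $X_{t,j}/t$. Hence
\[
m_t:=\E[Y_t\mid X_t,\dots,X_B]=\sum_ja_j(y_t)\frac{X_{t,j}}{t\nu_j}\le\frac1t .
\]
The differences $Y_t-m_t$ are martingale differences in reversed time. Their sum over $\lceil B/2\rceil\le t\le B$ therefore has variance at most $\sum_t\E[m_t]/L\le2/L$. By Chebyshev's inequality it is below $-1/16$ with probability at most $512/L\le\frac14$.

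By Hoeffding's inequality, $X_{\lceil B/2\rceil,j}\ge\nu_j/4$ for all $j$, except with probability at most $ke^{-L/8}\le\frac14$. In that case $m_t\ge1/(4B)$ throughout the range, so $\sum_tm_t\ge1/8$. Altogether, with probability at least $\frac12$,
\begin{equation}\label{eq:credit}
\sum_ju_j\Delta_j/\nu_j\ge h\mu/16 .
\end{equation}
The noise satisfies $|\hat\Delta_j-\Delta_j|\le2\varepsilon V\nu_j\le2^{-12}h\mu\nu_j$. So in a slow sweep $\sum_j\hat\Delta_j\le2\theta$, and~\eqref{eq:credit} implies $\sum_ju_j\hat\Delta_j/\nu_j\ge h\mu/32$. These give $\langle u,\beta\rangle\ge32/k$. Thus $\E\langle u,\beta\rangle\ge16/k$ in every slow sweep.

\emph{Step 2: few sweeps are slow.} We have $\beta_j\in[0,1]$, so $\ln(1+\beta_j)\ge\beta_j/2$. Since $\nu_j\ge kLW_j/\|W\|_1$, a sweep multiplies $\|W\|_1$ by at most $1+1/k$. The final weights therefore satisfy
\[
\frac12\sum_{\text{sweeps}}\langle u,\beta\rangle\le\sum_ju_j\ln W_j\le\ln\|W\|_1\le\ln k+\frac Rk\le\frac{2R}k .
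\]
By Step~1 the expected number of slow sweeps is at most $R/4$, so with probability at least $\frac12$ there are at most $R/2$. Then the last scan has true value at least $\min\{V/2,R\theta/2\}\ge\kappa V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $Z$ be the largest true reward in the last scan. The commitment earns at least $TZ/6$, so it suffices to show $\E Z\ge cM/\sqrt k$. Let $S'$ be a uniform $(s-1)$-subset of $[k]\setminus\{\ast\}$.

Suppose first that $V(S')\ge\kappa M/2$ with probability at least $\frac12$. We can couple $S'\subseteq S$ by deleting $\ast$ from $S$ if it is present, and a uniform element otherwise. Lemma~\ref{lem:climb} then gives $Z\ge\kappa^2M/(2s)$ with probability at least $\frac14$.

Otherwise, with probability at least $s/(2k)$ we have $\ast\in S$ and $V(S\setminus\{\ast\})<\kappa M/2$. For such $S$ we have $V(S)\ge M$, so the last scan has true value at least $\kappa M$ with probability at least $\frac12$. The arms other than $\ast$ contribute less than $\kappa M/2$ to it. Hence $Z\ge\kappa M/2$ with probability at least $s/(4k)$. In both cases $\E Z\ge cM/\sqrt k$.
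\end{proof}

\end{document}
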